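# A sharp depth threshold for empirical Bayes learning in Gaussian mirror testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror tests select units whose effects are positive in every coordinate. They control the false discovery rate by hiding whether a vector or one of its reflections was observed. Gang and Xia (2026) showed that the masked data still determine the local false discovery rate (lfdr) when the effects follow a fixed, compactly supported distribution that does not charge the boundary of the null. We determine how far this result extends.

We consider $m$ Gaussian vectors in fixed dimension $d\ge2$. Their covariances are known, with nonpositive correlations and eigenvalues bounded away from zero and infinity. The effects are drawn from a distribution on a ball of radius $\log m$. The *depth* of an all-positive vector is its second smallest standardized coordinate. Up to depth $r\sqrt{\log m}$ with $r<2/\pi$, masked maximum likelihood recovers the lfdr, provided effects do not accumulate at the boundary of the null. For $r>2/\pi$ and any common covariance, no masked estimator has smaller asymptotic worst-case error than the constant $1/2$. For a common covariance we also find the exact minimax exponent for the marginal density at every depth. Beyond the threshold, every score learned from the masked data can lose almost all power on problems where the Benjamini–Hochberg procedure has power tending to one.

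## 1 Introduction

A school district has a persistently widening achievement gap if each of its annual changes is positive. Finding such districts among thousands is a multiple testing problem with a union null, and the same problem arises in replicability and dose-response studies. Gang and Xia (2026) address it with covariance-adjusted reflections. An all-positive observation is a candidate discovery, and an observation with an all-positive reflection is a control. The analyst ranks the districts without knowing which are candidates, and the control count sets the cutoff.

Every such ranking controls the false discovery rate (FDR), but its power depends on what can be learned while the labels are hidden. With one coordinate only $|X|$ is retained, so a positive effect cannot be told from its negative. Theorem 3.3 of Gang and Xia (2026) shows that two or more coordinates behave differently. Some observations are neither candidates nor controls and remain visible, and they determine the effect distribution by analytic continuation. For a fixed, compactly supported distribution that does not charge the boundary of the null, the fitted lfdr is therefore consistent.

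That theorem gives no rate, and it does not cover effects that grow with the number of tests $m$. Large effects are the difficult case, because they rarely produce a visible observation. For example, with independent coordinates, counting visible observations distinguishes a point mass $t$ standard errors inside every face of the orthant from its reflection until $t$ is about $\sqrt{2\log m}$.

Masking with learned rankings goes back to Barber and Candès (2015) and Lei and Fithian (2018), and Deng, He and Zhang (2024) developed it for union nulls. Chakraborty, Lee and Katsevich (2026) calculate the power lost to sample splitting and null augmentation when a signal direction must be learned. Without masking, Gaussian mixture densities can be estimated at a nearly parametric rate (Ghosal and van der Vaart, 2001; Zhang, 2009; Soloff, Guntuboyina and Sen, 2025). Extrapolation of such densities also arises with selectively reported $z$-scores, for which Chen et al. (2025) construct confidence intervals. These works do not determine how much of the effect distribution survives a mirror mask.

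We show that the worst-case limit is $(2/\pi)\sqrt{\log m}$ standard errors, measured on the second smallest coordinate. The constant depends on neither the dimension nor the correlations. Below it, the marginal density is learned at a polynomial rate whose exponent we identify. If effects do not accumulate at the boundary of the null, the lfdr is also recovered. When nearly all masked records lie in this range, a learned score then matches the power of any oracle score run at a slightly smaller level. Above the limit, both lfdr estimation and oracle power are impossible in the worst case. The upper bounds allow district-specific covariances. The lower bounds hold for every common covariance with nonpositive correlations.

Both directions use classical Fourier analysis. The upper bound rests on the logarithmic integral underlying the causality criterion of Paley and Wiener (1934). Related complex-analytic estimates appear in control theory for the heat equation (Dardé and Ervedoza, 2019). The lower bound multiplies continuous Dolph–Chebyshev windows (Dolph, 1946; van der Maas, 1954), in the spirit of the multipliers of Beurling and Malliavin (1962). We choose their widths so that the two bounds meet.

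Section 2 formulates the problem. Section 3 gives the construction and the main theorems, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Masked data and problem formulation

### 2.1 Data and selection rule

Fix $d\ge2$ and $0<\lambda_-\le\lambda_+<\infty$. Let $\mathcal V$ be the set of $d\times d$ covariance matrices with eigenvalues in $[\lambda_-,\lambda_+]$ and nonpositive off-diagonal entries. Put
$$L=\sqrt{\log m},$$
and let $\mathcal P_m$ be the probability distributions on $B_m=\{\theta:\|\theta\|\le L^2\}$. We observe independent districts
$$\Delta^{(i)}\sim G,\qquad X^{(i)}\mid\Delta^{(i)}\sim\mathcal N_d(\Delta^{(i)},\Sigma^{(i)}),\qquad i=1,\ldots,m.\tag{2.1}$$
Here $G=G_m\in\mathcal P_m$ is unknown, and the known matrices $\Sigma^{(i)}\in\mathcal V$ may depend on $m$. District $i$ is nonnull if $\Delta^{(i)}\in\mathcal C=(0,\infty)^d$. We omit the superscript $(i)$ when one district is under discussion.

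Write $\sigma_k=\Sigma_{kk}^{1/2}$, $\sigma=(\sigma_1,\ldots,\sigma_d)^{\mathsf T}$ and $\|x\|_\Sigma^2=x^{\mathsf T}\Sigma^{-1}x$. The reflections are
$$R_jx=x-2x_j\Sigma_{\cdot j}/\Sigma_{jj},\qquad j=1,\ldots,d,$$
and $R_0$ is the identity. Each $R_j$ is an involution that preserves volume and $\|\cdot\|_\Sigma$. The sign condition on $\Sigma$ gives
$$(R_jz)_j=-z_j,\qquad (R_jz)_k\ge z_k\quad(k\ne j),\qquad z\in\mathcal C,\ j\ge1.\tag{2.2}$$
Thus the cones $R_0\mathcal C,\ldots,R_d\mathcal C$ are disjoint. Let $U$ be the complement of their union.

The masked record is $Z=R_jX$ if $X\in R_j\mathcal C$, and $Z=X$ if $X\in U$. The information retained by Gang and Xia (2026) is $\mathcal M=\sigma(Z^{(1)},\ldots,Z^{(m)})$. If $X$ has density $f$, then $Z$ has density
$$\Pi f=\mathbf 1_{\mathcal C}\sum_{j=0}^d f\circ R_j+\mathbf 1_U f.\tag{2.3}$$
The operator $\Pi$ is linear and positive, preserves integrals, and satisfies $\|\Pi u\|_2\le\sqrt{d+1}\,\|u\|_2$.

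A member of $\mathcal I=\{i:Z^{(i)}\in\mathcal C\}$ is a *candidate* if $X^{(i)}\in\mathcal C$ and a *control* otherwise. Given finite, nonnegative, $\mathcal M$-measurable scores $a^{(i)}$, let $N_+(t)$ and $N_-(t)$ count the candidates and controls with score at least $t$. The mirror rule returns the set $\widehat S$ of candidates with score at least
$$T=\min\Big\{t\in\{a^{(i)}:i\in\mathcal I\}:\ \frac{1+N_-(t)}{N_+(t)\vee1}\le q\Big\},\tag{2.4}$$
where $\min\varnothing=\infty$. Its FDR is at most $q$ (Gang and Xia, 2026, Theorem 3.1).

### 2.2 Statistical formulation

Let $\phi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$, and set
$$f_G=\phi_\Sigma*G,\qquad f_G^+(x)=\int_{\mathcal C}\phi_\Sigma(x-\theta)\,dG(\theta),\qquad \operatorname{lfdr}_G=1-f_G^+/f_G.$$
A *masked maximum likelihood estimate* is any $\mathcal M$-measurable $\widehat G\in\mathcal P_m$ that maximizes
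$$H\mapsto\sum_{i=1}^m\log\Pi^{(i)}f_H^{(i)}(Z^{(i)})$$
over $\mathcal P_m$ to within $\log m$. This includes the grid estimate of Gang and Xia on a sufficiently fine grid of $B_m$, which may depend on $\mathcal M$.

**Definition 2.1.** The *depth* of $x\in\mathbb R^d$ is
$$D(x)=\max_{1\le j\le d}\ \min_{k\ne j}\ \frac{\big(\min\{x_k,(R_jx)_k\}\big)_+}{\sigma_k}.$$

The function $D$ is 1-Lipschitz for $\|\cdot\|_\Sigma$. For $z\in\mathcal C$ and $j\ge1$, (2.2) gives
$$D(R_jz)=\min_{k\ne j}z_k/\sigma_k,\qquad D(z)=\max_{1\le j\le d}D(R_jz).\tag{2.5}$$
Hence $D(z)$ is the second smallest standardized coordinate of $z$, and $D(X)\le D(Z)$.

**Definition 2.2.** A sequence $G_m\in\mathcal P_m$ is *regular* if
$$\lim_{t\downarrow0}\ \limsup_{m\to\infty}\ G_m\{\theta:\operatorname{dist}(\theta,\partial\mathcal C)\le t\}=0.$$
It *lies within depth $r$* if $m^{-1}\sum_i\mathbb P\{D^{(i)}(Z^{(i)})>rL\}\to0$.

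A fixed, compactly supported $G$ with $G(\partial\mathcal C)=0$ is regular and lies within every depth $r>0$. We ask how large $r$ can be.

Throughout, limits are taken as $m\to\infty$. Constants $c,C>0$ may depend on fixed parameters, but not on $m$, $G$, or the choice of covariances in $\mathcal V$.

## 3 Limits of learning from masked data

Section 3.1 constructs effect distributions that the mask makes indistinguishable. Sections 3.2–3.4 give the consequences for density estimation, lfdr estimation and power, each with a positive result on the other side of the bound.

The rates involve the functions
$$\Psi(w)=\frac{w}{2\pi}\int_{\mathbb R}\frac{\min(y^2,1)}{w^2+y^2}\,dy=\frac{w-w^2\arctan(1/w)+\arctan w}{\pi},\qquad w>0,$$
with $\Psi(0)=0$, and
$$\alpha(r)=\sup_{w\ge0}\{\Psi(w)-rw\}.\tag{3.1}$$
The function $\Psi$ is concave and increases to $1/2$, with $\Psi'(w)=\frac2\pi\{1-w\arctan(1/w)\}$. Thus $\alpha$ is continuous, decreases strictly from $\alpha(0)=1/2$ to $\alpha(2/\pi)=0$, and vanishes thereafter.

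### 3.1 Construction of indistinguishable effects

A density supported in $\mathcal C\cup R_1\mathcal C$ has the same masked law as its reflection by $R_1$. A Gaussian mixture always has tails outside this set. The next result shows that a perturbation of vanishing mass can cancel those tails to below the sampling error $m^{-1/2}$, starting at distance about $2L/\pi$.

**Proposition 3.1.** *Let $\delta>0$ and $r_0\in(0,2/\pi)$. There are constants $b\in(0,2/\pi+\delta)$, $\tau\in(0,\delta)$ and $\eta>0$ and, for all large $m$, real radial integrable functions $g,\nu$ on $\mathbb R^d$ such that*

1. *$g(x)=0$ for $\|x\|\ge bL$, and $\nu(x)=0$ for $\|x\|>L^{7/4}$;*
2. *$\|\phi_I*\nu-g\|_2\le m^{-1/2-\eta}$;*
3. *$\|\nu-\phi_{\tau I}\|_1\to0$;*
4. *$\int_{\{x_1\le(r_0-b)L\}}g\ge m^{-\alpha(r_0)-\delta}$.*

For a center $\mu$, write $g_\mu(x)=|\Sigma|^{-1/2}g(\Sigma^{-1/2}(x-\mu))$, and define $\nu_\mu$ in the same way.

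**Proposition 3.2.** *Let all districts share one fixed $\Sigma\in\mathcal V$, and take $b,\tau,\eta,g$ from Proposition 3.1. Fix $K\ge1$. Let $\mu_1,\ldots,\mu_K\in\mathcal C$ have norm $O(L)$ and satisfy $(\mu_l)_k\ge bL\sigma_k$ for all $k\ge2$. For $S\subseteq\{1,\ldots,K\}$, put $\mu_l^S=\mu_l$ if $l\in S$ and $\mu_l^S=R_1\mu_l$ otherwise. Then there are $G_S\in\mathcal P_m$ and numbers $\gamma\to1$ such that, for all $S,S'$,*

1. *the total variation distance between $G_S$ and $K^{-1}\sum_l\mathcal N_d(\mu_l^S,\tau\Sigma)$ tends to zero;*
2. *$\big\|f_{G_S}-f_{G_{S'}}-\gamma K^{-1}\sum_l(g_{\mu_l^S}-g_{\mu_l^{S'}})\big\|_2\le Cm^{-1/2-\eta}$;*
3. *the total variation distance between the laws of $(Z^{(1)},\ldots,Z^{(m)})$ under $G_S$ and $G_{S'}$ tends to zero.*

*Any sequence that chooses one $G_S$ for each $m$ is regular. It lies within depth $r$ whenever $\limsup_m\max_lD(\mu_l)/L<r$.*

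Whole clusters of effects can therefore be moved between the alternative and the null without a detectable change in the masked sample.

### 3.2 The marginal density

For estimates $\widetilde f^{(i)}$, define the risk up to depth $rL$ by
$$\mathcal R_r(\widetilde f,G)=\frac1m\sum_{i=1}^m\mathbb E\int_{\{D^{(i)}\le rL\}}|\widetilde f^{(i)}-f_G^{(i)}|.$$

**Theorem 3.1.** *Assume (2.1) and fix $r>0$.*

*(a) For any covariances in $\mathcal V$, a masked maximum likelihood estimate satisfies*
$$\sup_{G\in\mathcal P_m}\mathcal R_r(f_{\widehat G},G)\le m^{-\alpha(r)+o(1)}.$$

*(b) For any fixed common covariance $\Sigma\in\mathcal V$,*
$$\inf_{\widetilde f}\ \sup_{G\in\mathcal P_m}\mathcal R_r(\widetilde f,G)\ge m^{-\alpha(r)-o(1)},$$
*where the infimum is over all $\mathcal M$-measurable estimates.*

For a common covariance, masked maximum likelihood thus attains the optimal exponent at all depths simultaneously. The exponent falls quickly. At $r=2/\pi-1/2\approx0.14$ it is already $1/2-1/\pi\approx0.18$. Without masking, the risk over all of $\mathbb R^d$ is at most $m^{-1/2+o(1)}$.

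### 3.3 The local false discovery rate

**Theorem 3.2.** *Assume (2.1).*

*(a) Let $0<r<2/\pi$. For any covariances in $\mathcal V$ and any regular sequence $G_m$,*
$$\frac1m\sum_{i=1}^m\mathbb E\Big[\big|\operatorname{lfdr}^{(i)}_{\widehat G}(X^{(i)})-\operatorname{lfdr}^{(i)}_{G_m}(X^{(i)})\big|\,\mathbf 1\{D^{(i)}(X^{(i)})\le rL\}\Big]\to0.$$
*The indicator can be omitted if $G_m$ lies within depth $r$.*

*(b) Let $r>2/\pi$ and $\epsilon>0$, and fix any common covariance $\Sigma\in\mathcal V$. For every sequence of estimates $\widetilde\ell^{(i)}$, each a function of the masked data and $X^{(i)}$, there is a regular sequence $G_m$ lying within depth $r$ such that*
$$\liminf_{m\to\infty}\frac1m\sum_{i=1}^m\mathbb E\big|\widetilde\ell^{(i)}-\operatorname{lfdr}_{G_m}(X^{(i)})\big|\ge\frac12-\epsilon.$$

Part (a) extends the consistency result of Gang and Xia, in a form averaged over districts, from bounded effects to depth of order $\sqrt{\log m}$. Part (b) shows that no other fitting method extends it past $2/\pi$. The constant estimate $1/2$ always has error at most $1/2$, so the bound in (b) cannot be increased.

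### 3.4 Power of the selection rule

A poor lfdr estimate could still give a useful ranking, so power needs a separate argument. Call a score *learned* if it is a function of the masked data and covariances alone. Call it an *oracle score* if it may also depend on $G_m$. Let $\operatorname{TD}(a,q)$ be the expected number of true discoveries made by (2.4). Power is the expected number of true discoveries divided by $mG_m(\mathcal C)$.

For $i\in\mathcal I$, define
$$\widehat p^{(i)}=\frac{f^{(i)}_{\widehat G}(Z^{(i)})}{\Pi^{(i)}f^{(i)}_{\widehat G}(Z^{(i)})},\qquad \widehat p_1^{(i)}=\widehat p^{(i)}\{1-\operatorname{lfdr}^{(i)}_{\widehat G}(Z^{(i)})\}.$$
These estimate the conditional probabilities of being a candidate and a nonnull candidate. Given $0<q'<q<1$, put $\bar q=(q+q')/2$ and set
$$\widehat J\in\arg\max_{J\subseteq\mathcal I}\Big\{\sum_{i\in J}\widehat p_1^{(i)}:\ |J|\le(1+\bar q)\sum_{i\in J}\widehat p^{(i)}\Big\},\qquad \widehat a^{(i)}=\mathbf 1\{i\in\widehat J\}.\tag{3.2}$$
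This is a learned score, so it has finite-sample FDR control.

**Theorem 3.3.** *Assume (2.1) and fix $q\in(0,1)$.*

*(a) Let $0<r<2/\pi$ and $0<q'<q$. For any covariances in $\mathcal V$, any regular sequence lying within depth $r$, and any oracle scores $a$,*
$$\operatorname{TD}(\widehat a,q)\ge\operatorname{TD}(a,q')-o(m).$$

*(b) Let $r>2/\pi$, and fix an integer $K\ge2$ and a common covariance $\Sigma\in\mathcal V$. For every sequence of learned scores there is a regular sequence lying within depth $r$, with $G_m(\mathcal C)\to1/K$, on which the mirror rule has power at most*
$$\frac{1+q}{K}+o(1).$$
*On the same sequence, the mirror rule with a suitable oracle score has power tending to one at every fixed level. So does the Benjamini–Hochberg (1995) procedure applied to the $p$-values $\max_k\{1-\Phi(X_k^{(i)}/\sigma_k)\}$.*

For example, with 10% nonnull districts and $q=0.1$, no learned score can guarantee more than 11% asymptotic power beyond the threshold.

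## 4 Discussion

The threshold is a consequence of hiding every label until the ranking is fixed. Suppose instead that the covariance is common and that $n=\lceil m^\epsilon\rceil$ districts, with $0<\epsilon<1$, are unmasked and excluded from selection. Step 3 of Section A.3, with $\Pi$ replaced by the identity, bounds the expected squared $L^1$ error of their maximum likelihood fit by $L^C/n$. Section A.4 uses only a polynomial rate, so lfdr consistency then holds at every depth for regular sequences. The FDR guarantee is retained because the remaining districts are independent of those used for fitting. Our lower bounds likewise do not cover procedures that reveal labels sequentially.

The results are asymptotic and worst-case. The least favorable distributions vary with $m$ and place a vanishing mass beyond the stated depth. We do not settle lfdr consistency or power at $r=2/\pi$ exactly. The lower bounds use a common covariance, so they do not describe the heteroscedastic achievement data of Gang and Xia directly. Districts with different correlation matrices use different reflections, and it remains open how much this variation can reveal.

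## Appendix A. Proofs

We write $\mathcal Fu(\xi)=\int e^{-\mathrm i\xi^{\mathsf T}x}u(x)\,dx$, and $\mathsf H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Inequalities are asserted for large $m$. We use three standard results.

- *Paley–Wiener–Schwartz theorem* (Hörmander, 1990, Theorem 7.3.1). An entire function bounded by a constant times $e^{A\|\operatorname{Im}\zeta\|}$ is the Fourier transform of a distribution supported in the closed ball of radius $A$.
- *Gärtner–Ellis lower bound* (Dembo and Zeitouni, 1998, Theorem 2.3.6). Suppose $L^{-2}\log\mathbb Ee^{wLV_m}\to\Lambda(w)$, where $\Lambda$ is finite and differentiable on $\mathbb R$. Put $\Lambda^*(y)=\sup_w\{wy-\Lambda(w)\}$. Then $\liminf L^{-2}\log\mathbb P(V_m/L\in O)\ge-\Lambda^*(y)$ for every open $O$ and $y\in O$.
- *Poisson inequality* (Garnett, 2007, Chapter II). If $F$ is bounded and analytic on a half-plane and continuous on its closure, then $\log|F|$ is at most the Poisson integral of its boundary values.

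### A.1 Proof of Proposition 3.1

Let $N>20$ be a large integer that does not depend on $m$. Set
$$\tau=\frac5N,\qquad s_n=\sin\frac{n\pi}{2N},\qquad b_n=\frac{(1+\tau)s_n}{N},\qquad b=\frac1N+\sum_{n=1}^Nb_n.$$
Then $\tau\to0$ and $b\to2/\pi$ as $N\to\infty$. Define $\eta>0$ by $(1+\tau)(1-4/N)=1+4\eta$.

*Step 1. A compactly supported window.* For $\zeta\in\mathbb C^d$, let
$$\Gamma(\zeta)=\prod_{n=1}^N\frac{\cosh\big(b_nL\sqrt{s_n^2L^2-\zeta^{\mathsf T}\zeta}\big)}{\cosh(b_ns_nL^2)}.$$
This function is entire because $\cosh$ is even. Every complex vector $v$ satisfies
$$\big(\operatorname{Re}\sqrt{v^{\mathsf T}v}\big)^2=\tfrac12\big(|v^{\mathsf T}v|+\operatorname{Re}v^{\mathsf T}v\big)\le\|\operatorname{Re}v\|^2.$$
Taking $v=(s_nL,\mathrm i\zeta)$ gives $|\Gamma(\zeta)|\le2^N\exp(L\sum_nb_n\|\operatorname{Im}\zeta\|)$.

Let $\beta$ be a smooth radial probability density supported in the unit ball, and define $g$ by
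$$\mathcal Fg(\xi)=\Gamma(\xi)\,\mathcal F\beta(\xi/L).$$
Then $g$ is real, radial and smooth. It is supported in the ball of radius $L\sum_nb_n+1/L<bL$. Also $\|g\|_2\le CL^{d/2}$, and hence $\|g\|_1\le CL^d$.

For real $\xi$, put $t=\min(\|\xi\|/L,1)$ and $\varphi_t(s)=s\{s-\sqrt{(s^2-t^2)_+}\}$. The definition of $\Gamma$ gives
$$|\Gamma(\xi)|\le2^N\exp\Big\{-(1+\tau)L^2\,\frac1N\sum_n\varphi_t(s_n)\Big\}.$$
The average is a Riemann sum for
$$\frac2\pi\int_0^{\pi/2}\varphi_t(\sin\vartheta)\,d\vartheta=\frac12-\frac2\pi\int_0^{\sqrt{1-t^2}}\sqrt{1-t^2-y^2}\,dy=\frac{t^2}2.$$
The nonnegative function $\varphi_t$ increases to $t^2$ on $[0,t]$ and decreases thereafter. Its total variation is at most $2t^2$, so the Riemann sum has error at most $2t^2/N$. Therefore
$$|\Gamma(\xi)|\le2^N\exp\{-(\tfrac12+2\eta)\min(\|\xi\|^2,L^2)\}.\tag{A.1}$$

*Step 2. Deconvolution.* Let $\chi(\xi)=\mathbb P(\|\xi+L^{-1/2}\mathsf N\|\le L)$, where $\mathsf N$ is standard normal in $\mathbb R^d$. Define $\kappa$ by $\mathcal F\kappa(\xi)=e^{\|\xi\|^2/2}\chi(\xi)$. Completing the square gives
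$$\mathcal F\kappa(\xi)=\Big(\frac L{2\pi}\Big)^{d/2}\int_{\|y\|\le L}\exp\Big\{\frac{L\|y\|^2}{2(L-1)}-\frac{L-1}2\Big\|\xi-\frac{Ly}{L-1}\Big\|^2\Big\}\,dy.$$
This formula and Fourier inversion under the integral yield
$$0\le\mathcal F\kappa\le m^{1/2+o(1)},\qquad|\kappa(x)|\le m^{1/2+o(1)}e^{-\|x\|^2/(2L)}.\tag{A.2}$$
Set $\nu_0=\kappa*g$ and $\nu=\nu_0\mathbf 1\{\|x\|\le L^{7/4}\}$. Assertion 1 holds, and (A.2) gives $\|\nu-\nu_0\|_1\le e^{-cL^{5/2}}$.

The Fourier transform of $g-\phi_I*\nu_0$ is $(1-\chi)\,\Gamma\,\mathcal F\beta(\cdot/L)$. If $\|\xi\|\le L-L^{3/4}$, then $1-\chi(\xi)\le e^{-cL^{5/2}}$. Otherwise (A.1) gives $|\Gamma(\xi)|\le m^{-1/2-2\eta+o(1)}$. Plancherel's identity, together with $\|\phi_I*(\nu-\nu_0)\|_2\le C\|\nu-\nu_0\|_1$, proves assertion 2.

*Step 3. The Gaussian limit.* Choose a smooth function $0\le\psi\le1$ that equals one for $\|y\|\le s_1/4$ and zero for $\|y\|\ge s_1/2$. For $\|y\|<s_1$, define
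$$Q(y)=\frac{\|y\|^2}2+\sum_nb_n\big(\sqrt{s_n^2-\|y\|^2}-s_n\big),$$
and let $A_L(\xi)=\psi(\xi/L)\,\mathcal F\beta(\xi/L)\,e^{L^2Q(\xi/L)}$, extended by zero. Since $\sum_nb_n/s_n=1+\tau$,
$$Q(y)\le-\tau\|y\|^2/2,\qquad Q(y)=-\tau\|y\|^2/2+O(\|y\|^4).$$

For $\|\xi\|\le s_1L/4$, every argument of $\cosh$ in $\Gamma$ is at least $cL^2$. Hence $\mathcal F\nu_0=A_L\{1+O(m^{-c})\}$ there. For larger $\|\xi\|$, both $|A_L|$ and $|\mathcal F\nu_0|$ are at most $m^{-c}|\mathcal F\beta(\xi/L)|$. For the latter, combine (A.1) with $\chi\le1$ when $\|\xi\|\le L$, and with (A.2) otherwise. Thus $\|\nu_0-\mathcal F^{-1}A_L\|_2\le m^{-c}$. By Cauchy–Schwarz, this difference has $L^1$ norm $o(1)$ on the ball of radius $L^{7/4}$.

Each derivative of $A_L$ converges pointwise to the corresponding derivative of $e^{-\tau\|\xi\|^2/2}$. Uniformly in $L$, it is bounded by a polynomial times $e^{-\tau\|\xi\|^2/2}$. Dominated convergence and Plancherel's identity give
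$$\big\|(1+\|x\|)^d(\mathcal F^{-1}A_L-\phi_{\tau I})\big\|_2\to0.$$
Cauchy–Schwarz turns this into $L^1$ convergence, proving assertion 3.

*Step 4. Mass near the edge.* For $s>0$ and real $y$,
$$\cosh\sqrt{s^2-y^2}=\frac12\operatorname{tr}\exp\begin{pmatrix}\mathrm iy&s\\ s&-\mathrm iy\end{pmatrix}.$$
Apply the Lie product formula to the diagonal and off-diagonal parts. It expresses this function as a limit of nonnegative combinations of functions $e^{\mathrm ity}$, so the function is positive definite.

By Bochner's theorem, $y\mapsto\Gamma(ye_1)$ is the characteristic function of a symmetric random variable $V$. This variable is bounded, by the growth bound in Step 1. The first marginal of $g$ is the law of $V$ plus an independent variable bounded by $1/L$. Analytic continuation gives
$$L^{-2}\log\mathbb Ee^{wLV}\to\Lambda_N(w)=\sum_nb_n\big(\sqrt{s_n^2+w^2}-s_n\big).$$
As $N\to\infty$, these convex functions converge to
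$$\Lambda(w)=\frac2\pi\int_0^1\sqrt{1+w^2-y^2}\,dy-\frac12=\frac2\pi|w|-\Psi(|w|).$$

Choose $r_1\in(0,r_0)$ with $\alpha(r_1)<\alpha(r_0)+\delta$, and put $y_1=2/\pi-r_1$. Then $\Lambda^*(y_1)=\alpha(r_1)$. The concave functions $wy_1-\Lambda_N(w)$ converge locally uniformly to a function that tends to $-\infty$ at both ends. Their suprema therefore converge.

Fix $N$ so large that $\Lambda_N^*(y_1)<\alpha(r_0)+\delta$ and $b-r_0<y_1$, and so that $b<2/\pi+\delta$ and $\tau<\delta$. For $y\in(b-r_0,y_1)$, the Gärtner–Ellis bound gives
$$\int_{\{x_1\le(r_0-b)L\}}g\ \ge\ \mathbb P(V<-yL)\ \ge\ m^{-\Lambda_N^*(y_1)-o(1)}.$$
This proves assertion 4. ∎

### A.2 Proof of Proposition 3.2

Let $\nu^-=\max(-\nu,0)$, and put
$$\omega=\sum_l(\nu^-_{\mu_l}+\nu^-_{R_1\mu_l})+\frac{\mathbf 1_{B_m}}{L\operatorname{vol}(B_m)}.$$
Proposition 3.1 gives $\int\omega\to0$ and $\int\nu\to1$. Let $G_S$ have density
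$$\gamma\Big(K^{-1}\sum_l\nu_{\mu_l^S}+\omega\Big),\qquad\gamma^{-1}=\int\nu+\int\omega.$$
This density is nonnegative and supported in $B_m$. Neither $\gamma$ nor $\omega$ depends on $S$, so assertions 1 and 2 follow from Proposition 3.1.

Consider the set
$$\mathcal D=\{x:\ x_k>0\text{ and }(R_1x)_k>0\text{ for all }k\ge2\}.$$
It is invariant under $R_1$ and agrees with $\mathcal C\cup R_1\mathcal C$ off the hyperplane $x_1=0$. By (2.2) and $|x_k|\le\sigma_k\|x\|_\Sigma$, it contains the open $\|\cdot\|_\Sigma$-ball of radius $bL$ about each $\mu_l$. Hence $u=g_{\mu_l}-g_{R_1\mu_l}$ vanishes outside $\mathcal D$. Radial symmetry gives $u\circ R_1=-u$, so $\Pi u=0$ almost everywhere. Writing $h_S=\Pi f_{G_S}$, we obtain from assertion 2
$$\|h_S-h_{S'}\|_2\le Cm^{-1/2-\eta}.$$

The uniform part of $\omega$ ensures that $h_S(z)\ge cL^{-2d-1}$ for $z\in\mathcal C\cup U$ with $\|z\|\le L^2/2$. The difference $G_S-G_{S'}$ is supported in a ball of radius $O(L^{7/4})$. Thus $|h_S-h_{S'}|$ has integral at most $e^{-cL^4}$ over $\|z\|>L^2/2$. It follows that
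$$\mathsf H^2(h_S,h_{S'})\le CL^{2d+1}m^{-1-2\eta}+e^{-cL^4}=o(1/m).$$
Squared Hellinger distance is subadditive over products, which proves assertion 3.

Regularity follows from assertion 1, because the Gaussian mixtures there have uniformly bounded coordinate densities. Finally, by assertion 1 we can couple $X$ with a uniform cluster index $l$ so that $X=\mu_l^S+O_p(1)$. Then $X\in\mathcal D$ with probability tending to one. On $\mathcal D$, masking folds across $x_1=0$, and this fold is 1-Lipschitz for $\|\cdot\|_\Sigma$. Hence
$$Z=\mu_l+O_p(1),\tag{A.3}$$
and the depth claim follows because $D$ is Lipschitz. ∎

### A.3 Proof of Theorem 3.1

*Step 1. Continuation from a half-line.* Let $v=\phi_1*\rho$, where $\phi_1$ is the standard normal density and $\rho$ is a finite signed measure on $\mathbb R$ with total variation $\|\rho\|$. We claim that for fixed $w>0$ and all $t\ge0$,
$$|v(t)|\le CL^2e^{wLt-L^2\Psi(w)}\Big(\|\rho\|+e^{L^2/2}\int_{-\infty}^0|v|\Big).\tag{A.4}$$

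By homogeneity, assume that the last factor equals one. Put $v_0=v\mathbf 1_{(0,\infty)}$ and $F(\zeta)=\int e^{-\zeta s}v_0(s)\,ds$. This function is bounded and analytic for $\operatorname{Re}\zeta>0$ and continuous up to the imaginary axis. On that axis,
$$|F(\mathrm i\xi)|\le\|\rho\|e^{-\xi^2/2}+\int_{-\infty}^0|v|\le e^{-\min(\xi^2,L^2)/2}.$$
The Poisson inequality gives
$$\log|F(wL+\mathrm i\xi)|\le-\frac1{2\pi}\int\frac{wL\min(y^2,L^2)}{w^2L^2+(y-\xi)^2}\,dy\le-L^2\Psi(w).\tag{A.5}$$
The second inequality holds because the Cauchy probability of every interval $[-s,s]$ is largest when $\xi=0$.

To recover $v$, let $A=L+L^2$ and $p(s)=e^{-L^2s^2/2}\sin(As)/(\pi s)$. Its Fourier transform is $\mathbf 1_{[-A,A]}$ convolved with the $\mathcal N(0,L^2)$ density. Thus $0\le\mathcal Fp\le1$ on $\mathbb R$, and $1-\mathcal Fp\le e^{-L^2/2}$ on $[-L,L]$. Fourier inversion and $\|p\|_\infty\le A$ give
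$$\|v-p*v\|_\infty\le Ce^{-L^2/2},\qquad\|p*(v-v_0)\|_\infty\le Ae^{-L^2/2}.$$
Moreover, $|\mathcal Fp(\xi-\mathrm iwL)|\le e^{w^2/2}\mathcal Fp(\xi)$ and $\int\mathcal Fp=2A$. By (A.5),
$$|p*v_0(t)|=\frac1{2\pi}\Big|\int e^{(wL+\mathrm i\xi)t}F(wL+\mathrm i\xi)\,\mathcal Fp(\xi-\mathrm iwL)\,d\xi\Big|\le CAe^{wLt-L^2\Psi(w)}.$$
Since $\Psi\le1/2$, these three bounds prove (A.4).

*Step 2. Continuation through the mask.* Let $u=f_H-f_G$ for two probability distributions $H$ and $G$. We show that
$$\int_{\{D\le rL\}}|u|\le CL^3m^{rw-\Psi(w)}\big(1+\sqrt m\,\|\Pi u\|_1\big).\tag{A.6}$$
For distinct $j,k\in\{1,\ldots,d\}$, put
$$I_{jk}=\int_{\{z\in\mathcal C:\ z_k\le rL\sigma_k\}}|u(R_jz)|\,dz.$$
On $U$ we have $u=\Pi u$. On $\mathcal C$ we have $|u|\le|\Pi u|+\sum_{j\ge1}|u\circ R_j|$. By (2.5), therefore,
$$\int_{\{D\le rL\}}|u|\le\|\Pi u\|_1+2\sum_{j\ne k}I_{jk}.$$

Fix $j\ne k$ and let $n=\Sigma_{\cdot k}/\sigma_k$. Write $z=y+tn$, where $y_k=0$ and $t=z_k/\sigma_k$. Then $dz=\sigma_k\,dy\,dt$ and $\|z\|_\Sigma^2=\|y\|_\Sigma^2+t^2$, so the Gaussian kernel factors in these coordinates. The function $u\circ R_j$ is also a difference of Gaussian mixtures with covariance $\Sigma$. Consequently,
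$$u(R_j(y+tn))=(\phi_1*\rho_y)(t),\qquad\int\|\rho_y\|\,\sigma_k\,dy\le2,$$
for suitable signed measures $\rho_y$.

Since $n_j\le0$, every $z\in\mathcal C$ has $y_j>0$. Now suppose that $y_j>0$ and $t<0$. Then $z=y+tn$ has $z_j>0$ and $z_k<0$. The point $R_jz$ has negative $j$th coordinate, so the only one of the $d+1$ cones that could contain it is $R_j\mathcal C$. This is excluded because $z\notin\mathcal C$. Thus $R_jz\in U$, and
$$\int_{\{y_j>0\}}\int_{-\infty}^0|u(R_j(y+tn))|\,\sigma_k\,dt\,dy\le\|\Pi u\|_1.$$
Integrating (A.4) over $y_j>0$ and $0<t\le rL$ bounds $I_{jk}$ by the right side of (A.6). The remaining term $\|\Pi u\|_1$ satisfies the same bound because $\Psi\le1/2$.

*Step 3. Accuracy of the masked fit.* We prove, uniformly in $G\in\mathcal P_m$, that
$$\frac1m\sum_i\mathbb E\big\|\Pi^{(i)}(f^{(i)}_{\widehat G}-f^{(i)}_G)\big\|_1^2\le\frac{L^C}m.\tag{A.7}$$
The argument adapts the moment-matching method of Ghosal and van der Vaart (2001) and Zhang (2009).

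For $\|x\|\le2L^2$ and $\theta\in B_m$, we have $\|x-\theta\|_\Sigma^2\le CL^4$. Taylor's theorem therefore approximates $\phi_\Sigma(x-\theta)$ to within $m^{-3}$ by a polynomial in $\theta$ of degree $O(L^4)$. By Carathéodory's theorem, every $H\in\mathcal P_m$ shares its moments up to this degree with a distribution on $O(L^{4d})$ points of $B_m$. Round the points and weights to precision $m^{-3}$.

This gives a finite family $\mathcal Q\subset\mathcal P_m$ with $\log|\mathcal Q|\le L^C$. Each $H$ has a representative $H'\in\mathcal Q$ such that, for all $\Sigma\in\mathcal V$,
$$|f_H(x)-f_{H'}(x)|\le e(x):=m^{-2}\mathbf 1\{\|x\|\le2L^2\}+Ce^{-c\|x\|^2}\mathbf 1\{\|x\|>2L^2\}.$$
Here $\int e\le1/m$.

Write $h_i=\Pi^{(i)}f_G^{(i)}$ and $\bar h_{i,H'}=\Pi^{(i)}(f^{(i)}_{H'}+e)$. Then
$$\int(\bar h_{i,H'}h_i)^{1/2}\le\exp\Big\{\frac1{2m}-\frac12\mathsf H^2(\bar h_{i,H'},h_i)\Big\}.$$
By independence,
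$$\mathbb E\sum_{H'\in\mathcal Q}\exp\Big\{\frac12\sum_i\mathsf H^2(\bar h_{i,H'},h_i)\Big\}\prod_i\Big(\frac{\bar h_{i,H'}(Z^{(i)})}{h_i(Z^{(i)})}\Big)^{1/2}\le2|\mathcal Q|.$$
For the representative $H'$ of $\widehat G$, the product is at least $m^{-1/2}$. Jensen's inequality then gives $\mathbb E\sum_i\mathsf H^2(\bar h_{i,H'},h_i)\le L^C$. Also,
$$\|\bar h_{i,H'}-h_i\|_1^2\le6\,\mathsf H^2(\bar h_{i,H'},h_i),\qquad\|\bar h_{i,H'}-\Pi^{(i)}f^{(i)}_{\widehat G}\|_1\le2/m.$$
This proves (A.7).

Combining (A.6) with (A.7) bounds the risk by $L^Cm^{rw-\Psi(w)}$ for every fixed $w>0$. Optimizing over $w$ proves part (a).

*Step 4. The lower bound.* The risk increases with $r$ and $\alpha$ is continuous, so it suffices to treat $r<2/\pi$. Apply Proposition 3.1 with $r_0=r$ and $\delta<1/2-\alpha(r)$. Apply Proposition 3.2 with $K=1$ and center $\mu=bL\sigma$. Write $G_+=G_{\{1\}}$ and $G_-=G_\varnothing$.

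The open $\|\cdot\|_\Sigma$-ball of radius $bL$ about $\mu$ lies in $\mathcal C$. Hence the set
$$A=R_1\{z:\ \|z-\mu\|_\Sigma<bL,\ z_2\le rL\sigma_2\}$$
lies in $R_1\mathcal C\cap\{D\le rL\}$. It has volume $O(L^d)$, and $g_\mu=0$ on it. Radial symmetry and assertion 4 of Proposition 3.1 give $\int_Ag_{R_1\mu}\ge m^{-\alpha(r)-\delta}$. Assertion 2 of Proposition 3.2 now yields
$$\int_A|f_{G_+}-f_{G_-}|\ge\gamma m^{-\alpha(r)-\delta}-CL^{d/2}m^{-1/2-\eta}\ge\tfrac12m^{-\alpha(r)-\delta}.$$
The two masked samples can be coupled to agree with probability tending to one. By the triangle inequality, every estimate has risk at least $\{1/4-o(1)\}m^{-\alpha(r)-\delta}$ under one of the two distributions. Since $\delta$ is arbitrary, part (b) follows. ∎

### A.4 Proof of Theorem 3.2

*Step 1. A compactness fact.* For a finite positive measure $P$, write $M_P(s)=\int e^{s^{\mathsf T}\vartheta}\,dP(\vartheta)$. Given $A,\epsilon>0$, there is $\delta>0$ with the following property. If
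$$\int_{\|s\|<1}M_P\le A,\qquad\int_{\|s\|<1}|M_{P'}-M_P|\le\delta,$$
then $|\int\psi\,d(P'-P)|\le\epsilon$ for every $A$-Lipschitz function $\psi$ with $|\psi|\le1$.

To see this, suppose there are counterexamples with $\delta\to0$. Since $\int_{\|s\|<1}e^{s^{\mathsf T}\vartheta}ds\ge ce^{\|\vartheta\|/2}$, both sequences of measures have bounded exponential moments. Along a subsequence they converge weakly, and their moment generating functions converge boundedly on $\|s\|\le1/4$. The two limiting functions agree there, so the limiting measures are equal. Weak convergence implies convergence in the bounded Lipschitz metric, which is a contradiction.

*Step 2. Posterior probabilities.* Choose a district uniformly at random, independently of the data, and omit its index. Let $(Y,W,E)$ be either
$$\big(X,\ f_G(X),\ \{D(X)\le rL\}\big)$$
or, for a fixed $j\in\{0,\ldots,d\}$,
$$\big(R_jZ,\ \Pi f_G(Z),\ \{Z\in\mathcal C,\ D(Z)\le rL\}\big).$$
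The second choice is needed in Section A.5. For regular $G=G_m$ and $r<2/\pi$, we claim that
$$\mathbf 1_E\,\frac{|f_{\widehat G}(Y)-f_G(Y)|+|f^+_{\widehat G}(Y)-f^+_G(Y)|}{W}\xrightarrow{p}0.\tag{A.8}$$

In both cases $D(Y)\le rL$ on $E$. Conditionally on the district index, every nonrandom function $\varphi\ge0$ satisfies
$$\mathbb E\{\mathbf 1_E\,\varphi(Y)/W\}\le\int\varphi.\tag{A.9}$$
We have $\|Y\|\le CL^2$ with probability tending to one. Applying (A.9) to the indicator of this ball gives $\mathbb P(E\cap\{W<L^{-2d-1}\})\to0$.

Let $P$ be the image of the measure $W^{-1}\phi_\Sigma(Y-\theta)\,dG(\theta)$ under $\theta\mapsto\Sigma^{-1/2}(\theta-Y)$. Define $\widehat P$ from $\widehat G$ in the same way, with the same $W$. Then
$$M_P(s)=e^{\|s\|^2/2}f_G(Y+\Sigma^{1/2}s)/W,$$
and the same formula holds for $\widehat P$ and $\widehat G$. By (A.9), $\mathbf 1_E\int_{\|s\|<1}M_P=O_p(1)$.

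Choose $r'\in(r,2/\pi)$. The Lipschitz property of $D$, the lower bound on $W$, and Theorem 3.1(a) with $\alpha(r')>0$ give
$$\mathbf 1_E\int_{\|s\|<1}|M_{\widehat P}-M_P|\le\frac{C\,\mathbf 1_E}W\int_{\{D\le r'L\}}|f_{\widehat G}-f_G|\xrightarrow{p}0.$$
Step 1 with $\psi=1$ now handles the first term in (A.8).

For the second term, choose $1/t$-Lipschitz functions $0\le\psi_-\le\mathbf 1_{\mathcal C}\le\psi_+\le1$ that differ only within distance $t$ of $\partial\mathcal C$. After the affine change of variables, Step 1 applies to both. The second term is therefore at most
$$o_p(1)+\frac{\mathbf 1_E}W\int(\psi_+-\psi_-)(\theta)\,\phi_\Sigma(Y-\theta)\,dG(\theta).$$
By (A.9), the integral term has expectation at most $G\{\operatorname{dist}(\theta,\partial\mathcal C)\le t\}$. Regularity proves (A.8) on letting $t\downarrow0$.

Part (a) follows from the first choice of $(Y,W,E)$, since $\operatorname{lfdr}=1-f^+/f$ takes values in $[0,1]$.

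*Step 3. The lower bound.* Choose $\delta$ in Proposition 3.1 so small that $b<r$ and $\Phi(-\epsilon/\sqrt\tau)\le\epsilon/2$. Apply Proposition 3.2 with $K=1$ and
$$\mu=(\epsilon\sigma_1,\ bL\sigma_2,\ldots,bL\sigma_d)^{\mathsf T}.$$
This center has depth $bL$ for large $m$. Write $G_+=G_{\{1\}}$ and $G_-=G_\varnothing$. The mean of the lfdr equals the null probability, so
$$\mathbb E_+\operatorname{lfdr}_{G_+}(X)\le\epsilon/2+o(1),\qquad\mathbb E_-\operatorname{lfdr}_{G_-}(X)\ge1-\epsilon/2-o(1).$$

Since $\|\mu-R_1\mu\|_\Sigma=2\epsilon$, the two laws of $X^{(i)}$ are within $\epsilon+o(1)$ in total variation. The other masked records are independent of $X^{(i)}$, and their two joint laws are within $o(1)$. We may assume $\widetilde\ell^{(i)}\in[0,1]$. Then
$$|\mathbb E_+\widetilde\ell^{(i)}-\mathbb E_-\widetilde\ell^{(i)}|\le\epsilon+o(1),$$
uniformly in $i$. The two mean absolute errors thus sum to at least $1-2\epsilon-o(1)$. Average over $i$, and choose for each $m$ the distribution with the larger error. The resulting sequence is regular and lies within depth $r$ by Proposition 3.2. ∎

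### A.5 Proof of Theorem 3.3

*Step 1. Power below the threshold.* Define $p^{(i)}$ and $p_1^{(i)}$ as in Section 3.4, with $G$ in place of $\widehat G$. Given $\mathcal M$, the districts are independent, and these are their probabilities of being a candidate and a nonnull candidate. Apply (A.8) with $Y=R_jZ$ for $j=0,\ldots,d$. Together with the depth assumption and the boundedness of these probabilities, this gives
$$\mathbb E\sum_{i\in\mathcal I}\big(|\widehat p^{(i)}-p^{(i)}|+|\widehat p_1^{(i)}-p_1^{(i)}|\big)=o(m).\tag{A.10}$$

For $J\subseteq\mathcal I$, let $n(J)$ and $n_1(J)$ count its candidates and nonnull candidates. Let $\widehat n(J)$ and $\widehat n_1(J)$ be the sums of $\widehat p^{(i)}$ and $\widehat p_1^{(i)}$ over $J$. Define
$$\mathcal E=1+\max_J\big\{|n(J)-\widehat n(J)|+|n_1(J)-\widehat n_1(J)|\big\},$$
where $J$ ranges over $\widehat J$ and the sets $\{i\in\mathcal I:a^{(i)}\ge t\}$. All these sets are $\mathcal M$-measurable, and the latter are nested. Doob's maximal inequality, applied conditionally on $\mathcal M$, and (A.10) give $\mathbb E\mathcal E=o(m)$.

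Let $J^*=\{i\in\mathcal I:a^{(i)}\ge T\}$ for the oracle rule at level $q'$. By (2.4),
$$|J^*|\le(1+q')n(J^*)\le(1+q')\widehat n(J^*)+2\mathcal E.$$
Either $J^*$ is feasible in (3.2), or $\widehat n(J^*)\le2\mathcal E/(\bar q-q')$. In both cases,
$$n_1(J^*)\le\widehat n_1(\widehat J)+C\mathcal E.$$

Similarly, $1+|\widehat J|\le(1+\bar q)n(\widehat J)+3\mathcal E$. If $n(\widehat J)\ge3\mathcal E/(q-\bar q)$, then threshold one satisfies the condition in (2.4) for the score $\widehat a$. All candidates in $\widehat J$ are then selected. Otherwise $\widehat n_1(\widehat J)\le C\mathcal E$. In both cases the learned rule makes at least $\widehat n_1(\widehat J)-C\mathcal E$ true discoveries. Taking expectations proves part (a).

*Step 2. A hidden cluster.* Choose $\delta$ in Proposition 3.1 so that $b<r$, and fix $b<c_1<\cdots<c_K<r$. Apply Proposition 3.2 with $\mu_l=c_lL\sigma$. Write $\mathbb E_l$ for expectation under $G_{\{l\}}$, and note that $G_{\{l\}}(\mathcal C)\to1/K$. The sets
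$$J_k=\{i:\|Z^{(i)}-\mu_k\|_\Sigma\le\sqrt L\}$$
are disjoint subsets of $\mathcal I$ for large $m$.

Under $G_{\{l\}}$, call a district *typical* if it is a nonnull candidate in $J_l$, or a null control in some $J_k$ with $k\ne l$. Let $\mathcal B$ be the number of other districts. Assertion 1 of Proposition 3.2 and (A.3) give
$$\mathbb E_l\mathcal B=o(m),\qquad|J_k|/m\xrightarrow{p}1/K.$$

The oracle score $\mathbf 1\{i\in J_l\}$ has $N_-(1)\le\mathcal B$ and $N_+(1)\ge|J_l|-\mathcal B$. Its power therefore tends to one at every fixed level. The typical members of $J_l$ number $m/K+o_p(m)$, and their $p$-values are at most $1-\Phi(bL)\to0$. The Benjamini–Hochberg procedure thus rejects all of them with probability tending to one.

*Step 3. No ranking suits every cluster.* Fix learned scores and $\epsilon>0$. Put $y_k(t)=|\{i\in J_k:a^{(i)}\ge t\}|$ and
$$M_l=\max\Big\{y_l(t):\ t\in[0,\infty],\ \sum_{k\ne l}y_k(t)\le q\,y_l(t)+\epsilon m\Big\}.$$
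Each $M_l$ is a function of the masked data. Under $G_{\{l\}}$,
$$N_-(t)\ge\sum_{k\ne l}y_k(t)-\mathcal B,\qquad N_+(t)\le y_l(t)+\mathcal B.$$
When $2\mathcal B\le\epsilon m$, the threshold $T$ is therefore feasible in the definition of $M_l$. On this event $|\widehat S|\le M_l+\epsilon m$.

Let $t_l$ attain $M_l$, and let $l_*$ be an index with the smallest $t_l$. Because the counts $y_l$ are nonincreasing,
$$\sum_lM_l\le\sum_ly_l(t_{l_*})\le(1+q)\max_k|J_k|+\epsilon m.$$
Assertion 3 of Proposition 3.2 gives $\mathbb E_lM_l=\mathbb E_1M_l+o(m)$. Consequently,
$$\min_l\mathbb E_l|\widehat S|\le\frac1K\sum_l\mathbb E_l|\widehat S|\le\frac{(1+q)m}{K^2}+2\epsilon m+o(m).$$
Choose a minimizing $l$ for each $m$. This choice does not depend on $\epsilon$, and the resulting sequence is regular and lies within depth $r$. Dividing by $mG_{\{l\}}(\mathcal C)=m/K+o(m)$ and letting $\epsilon\downarrow0$ proves part (b). ∎

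## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* **43** 2055–2085.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. R. Stat. Soc. Ser. B* **57** 289–300.

Beurling, A. and Malliavin, P. (1962). On Fourier transforms of measures with compact support. *Acta Math.* **107** 291–309.

Chakraborty, A., Lee, J. and Katsevich, E. (2026). Power of masking methods for adaptive testing in a multivariate normal means problem. arXiv:2601.07764.

Chen, H., Guan, J., van Zwet, E. and Ignatiadis, N. (2025). Empirical Bayes learning from selectively reported confidence intervals. arXiv:2512.13622.

Dardé, J. and Ervedoza, S. (2019). On the cost of observability in small times for the one-dimensional heat equation. *Anal. PDE* **12** 1455–1488.

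Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Deng, L., He, K. and Zhang, X. (2024). Joint mirror procedure: Controlling false discovery rate for identifying simultaneous signals. *Biometrics* **80** ujae142.

Dolph, C. L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE* **34** 335–348.

Gang, B. and Xia, Y. (2026). Empirical Bayes mirror testing for persistent widening of achievement gaps in U.S. school districts. arXiv:2611.15667.

Garnett, J. B. (2007). *Bounded Analytic Functions*, revised 1st ed. Springer.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

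Lei, L. and Fithian, W. (2018). AdaPT: An interactive procedure for multiple testing with side information. *J. R. Stat. Soc. Ser. B* **80** 649–679.

Paley, R. E. A. C. and Wiener, N. (1934). *Fourier Transforms in the Complex Domain*. American Mathematical Society.

Soloff, J. A., Guntuboyina, A. and Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *J. R. Stat. Soc. Ser. B* **87** 1–32.

van der Maas, G. J. (1954). A simplified calculation for Dolph–Tchebycheff arrays. *J. Appl. Phys.* **25** 121–124.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* **19** 1297–1318.
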